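\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ka}{\varkappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}_{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{\normalsize\bfseries EFFICIENT ESTIMATION FOR SPATIAL COX PROCESSES WITH AN INFINITE--DIMENSIONAL LOG--INTENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spatial dependence parameter of a Hilbert--valued linear log--intensity is estimated by minimizing a Fredholm determinant of the residual covariance operator. Fr\'{\i}as, Torres-Signes and Ruiz--Medina gave a strong consistency theorem for such fields under an identity innovation covariance. Here that covariance is an unknown trace class operator, which need not commute with the model. Strong consistency holds under second order ergodicity. For smooth models with independent innovations having more than two moments, we obtain a law of the iterated logarithm and root--$N$ asymptotic normality, in every spatial dimension. No condition ties the model to the eigenvalues of the innovation covariance, and the information may be infinite. In regular Gaussian models the limit law is optimal, even among estimators that know the innovation covariance.
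\end{abstract}

\section{Introduction}

A log--Gaussian Cox process is determined by the mean and covariance of its log--intensity \cite{MSW}. When a curve is attached to each location, the log--intensity becomes a random field with values in a Hilbert space $\HH$. Linear models for such data are developed in \cite{Bosq,RM11}, and spectral density operators are studied in \cite{PT}.

In finite dimension, parametric inference for linear processes is well understood. Whittle's estimator \cite{Wh} is strongly consistent, asymptotically normal, and efficient for Gaussian data, with no knowledge of the innovation covariance \cite{Ha,DH}. On a lattice, an edge bias must first be removed \cite{Gu}, for instance by discarding residuals near the boundary \cite{YB}.

For $\HH$--valued fields, Fr\'{\i}as, Torres-Signes and Ruiz--Medina \cite[Theorem 1]{FTR} state the strong consistency of the minimizer of the largest coordinatewise Whittle functional. Their innovations have identity covariance, and no rate is given. Ruiz--Medina \cite{RM19} obtains weak consistency for Gaussian long memory models whose operators share a spectral family. Durand and Roueff \cite{DR} prove almost sure convergence of functionals of the periodogram of an ergodic $\HH$--valued time series, and deduce consistent prediction, also under long memory. Sharper results that we know of concern particular models. Kara-Terki and Mourid \cite{KM} prove local asymptotic normality, and efficiency of likelihood methods, for a class of Hilbertian autoregressions with one real parameter. Parametric autoregressions for curves are also studied in \cite{PJ}, and Gaussian conditional autoregressions with an unknown covariance operator in \cite{Kim}.

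The obstacle to a general theory is that efficient estimation weights the residuals by the inverse of the innovation covariance $Q$. This inverse is unknown and unbounded, and the Gaussian laws for two parameter values may be mutually singular on a finite window.

This paper carries the conclusions of the finite--dimensional theory over to $\HH$--valued fields, for an arbitrary trace class $Q$. One estimator, computed from $N$ curves, has the following properties.
\begin{itemize}
\item It is strongly consistent in a class of models that contains those of \cite{FTR}, in the sense of Remark \ref{r1}.
\item For smooth models with independent innovations, it obeys a law of the iterated logarithm and a central limit theorem, with an explicit covariance $V$. It also yields valid chi--square confidence regions, whether the information is finite or not (Theorem \ref{t1}).
\item In regular Gaussian models it attains the local asymptotic minimax bound for known $Q$ (Theorem \ref{t2}).
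\end{itemize}
The first property follows by Hannan's method \cite{Ha} and is close to \cite{DR} when $d=1$. The other two are the main contribution. They require a new loss function: in Example 2 of \cite{FTR}, the loss of that paper is almost surely infinite, and after truncation its minimizers spread over a set of diameter at least of order $N^{-1/4}$ (Proposition \ref{p1}).

Our loss is a regularized version of the determinant criterion of \cite{Wh,DH}, with the boundary trimmed as in \cite{YB}. Reaching efficiency through a vanishing Tikhonov regularization is an idea of Carrasco and Florens \cite{CF}, who use it for moment conditions under a reproducing kernel assumption. Regularized log--determinants of operators appear in \cite{Mi}. That singularity of Gaussian laws can speed up estimation is known from stochastic partial differential equations \cite{HR}.

Section \ref{s2} describes the model. Section \ref{s3} defines the estimator and proves the two theorems, with the probabilistic estimates deferred to the Appendix. Examples are given in Section \ref{s4}, and Section \ref{s5} discusses the scope of the results.

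\section{Cox processes driven by a linear $\HH$--valued log--intensity}
\label{s2}

Let $\HH$ be a real separable Hilbert space, complexified when needed. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $x\otimes y=\ip{\cdot}{y}x$. On $\Z^d$ we use the lexicographic order $\prec$ and the maximum norm. Let $\mu$ be the uniform probability on the torus $[-\pi,\pi]^d$. Positive constants $c,C$, including exponents, may change from line to line.

Let $\{\ka_z,\ z\in\Z^d\}$ be a centered $\HH$--valued field, and put $X_z(\varphi)=\ip{\ka_z}{\varphi}$. Following \cite{FTR}, each $\varphi\in\HH$ defines a Cox process, whose conditional intensity on the unit cell at $z$ is $\exp X_z(\varphi)$. In the Gaussian case its pair correlation between cells at lag $z$ is $\exp E[X_z(\varphi)X_0(\varphi)]$. As in \cite[Theorem 1]{FTR}, the data are the log--intensity curves. We observe them on $D=\{1,\dots,n\}^d$, and put $N=n^d$.

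Let $\Theta\subset\R^q$ be compact. The model is a family of bounded transfer functions
\begin{equation}\label{B}
B_\theta(\xi)=I+\sum_{u\succ0}B_{u,\theta}\,e^{-iu\cdot\xi},\qquad\theta\in\Theta,
\end{equation}
whose inverses are bounded and have Fourier series of the same form. The $B_{u,\theta}$ are bounded operators on $\HH$, and $B_{0,\theta}=I$.

\medskip
\noindent\textbf{Assumption A1.} For some $\theta_0\in\Theta$, $\ka_z=\sum_{u\succeq0}A_u\ep_{z-u}$, where $A_u$ are the coefficients of $A=B_{\theta_0}^{-1}$, and $\ep$ is a centered white noise with an unknown trace class covariance $Q$.

\medskip
The spectral density operator with respect to $\mu$ is then $\mathcal F=AQA^*$. Parameters that affect only the innovation covariance are absorbed in $Q$.

\section{Strongly consistent and efficient estimation of the spatial correlation structure}
\label{s3}

For consistency we use the following assumption and two conditions.

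\medskip
\noindent\textbf{Assumption A2.} For an orthonormal basis $\{\varphi_k\}$ and all $u,k,k'$, almost surely,
\[
\frac1N\sum_{z,z+u\in D}X_z(\varphi_k)X_{z+u}(\varphi_{k'})\to E[X_0(\varphi_k)X_u(\varphi_{k'})],
\quad
\frac1N\sum_{z\in D}\|\ka_z\|^2\to E\|\ka_0\|^2 .
\]

\noindent(H1) For $\theta\ne\theta_0$, $\int\|(B_\theta-B_{\theta_0})AQ^{1/2}\|_2^2\,d\mu>0$.

\smallskip
\noindent(H2) $B_\theta(\xi)^*B_\theta(\xi)$ is uniformly bounded and weakly continuous in $(\xi,\theta)$, and each $B_{u,\theta}$ is strongly continuous in $\theta$.

\medskip
For injective $Q$, (H1) says only that $B_\theta\neq B_{\theta_0}$.

\begin{remark}\label{r1}
In \cite{FTR} the innovation covariance is the identity, and the spectral densities $f_{k,\theta}$ of the coordinates satisfy $\int\log f_{k,\theta}\,d\mu=0$. By Jensen's inequality every coordinate has variance at least one. So either $\dim\HH<\infty$, or the field must be read in the generalized sense, as a collection of coordinates.

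Both readings are covered here. We understand the hypotheses of \cite{FTR} as its proof uses them: the innovations are the one--step prediction errors, and $f_{k,\theta}^{\pm1}$ are continuous in $(\xi,\theta)$ and bounded uniformly in $k$. Let $\beta_{k,\theta}$ be the exponential of the part $u\succ0$ of the Fourier series of $-\log f_{k,\theta}$. By \cite{HL}, $|\beta_{k,\theta}|^2=1/f_{k,\theta}$, both $\beta_{k,\theta}^{\pm1}$ have the form (\ref{B}), and the error in predicting coordinate $k$ from its own past has variance one. The error given the past of all coordinates has the same variance. Hence the two errors coincide, and distinct coordinates are uncorrelated. After multiplying coordinate $k$ by $2^{-k}$, A1 and (H2) hold with $B_\theta=\mathrm{diag}(\beta_{k,\theta})$ and $Q=\mathrm{diag}(4^{-k})$. The identifiability and ergodicity hypotheses of \cite{FTR} give (H1) and A2.
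\end{remark}

For the limit laws we add two conditions. They involve the fields
\[
Y_z[h]=\sum_{u\succ0}(h\cdot\nabla B_{u,\theta_0})\ka_{z-u},\qquad h\in\R^q .
\]

\noindent(H3) The $\ep_z$ are i.i.d., and $E\|\ep_0\|^p<\infty$ for some $p\in(2,4]$.

\smallskip
\noindent(H4) $\Theta$ is convex and $\theta_0$ is an interior point. Each $B_{u,\theta}$ is $C^3$ in $\theta$ for the operator norm. Its derivatives of orders $0$ to $3$, and $A_u$, have norms at most $b_u$, where $\sum_u|u|^sb_u<\infty$ for some $s>d/2$. Finally, $E\|Y_0[h]\|^2>0$ for $h\ne0$.

\medskip
For $\lambda>0$ define a $q\times q$ matrix, identified with its bilinear form, by
\[
J_\lambda(h,g)=E\ip{(Q+\lambda I)^{-1}Y_0[h]}{Y_0[g]}.
\]
It increases as $\lambda\downarrow0$, and $cI\le J_\lambda\le C\lambda^{-1}I$ for $\lambda\le1$. We may therefore define
\[
V=\lim_{\lambda\downarrow0}J_\lambda^{-1},\qquad
\cS=\{h:\ \sup_\lambda J_\lambda(h,h)<\infty\},\qquad
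J=\lim_{\lambda\downarrow0}J_\lambda\ \text{ on }\cS\times\cS .
\]
The subspace $\cS$ consists of the directions of finite information. By Lemma \ref{l1} below, $V$ is the inverse of $J$ on $\cS$ and vanishes on $\cS^\perp$.

We now define the estimator. Put
\[
\ell=\lfloor\log_2n\rfloor,\quad r=\lfloor2^\ell/\ell^2\rfloor,\quad D_0=\{r+1,\dots,n-r\}^d,\quad N_0=|D_0|\sim N,
\]
and write $\av$ for the average over $z\in D_0$. The residuals and their covariance operator are
\[
e_z(\theta)=\sum_{y\in D,\ y\preceq z}B_{z-y,\theta}\ka_y,\qquad
\widehat Q(\theta)=\av\, e_z(\theta)\otimes e_z(\theta).
\]
Let $\widetilde\ka_\xi=N^{-1/2}\sum_{z\in D}e^{-iz\cdot\xi}\ka_z$, and let $\mathcal I=\widetilde\ka\otimes\widetilde\ka$ be the periodogram operator. For a sequence $\lambda=\lambda_\ell\in(0,1]$, set
\[
L_N(\theta)=\log\det\bigl(I+\lambda^{-1}\widehat Q(\theta)\bigr),\qquad
\tau_N(\theta)=\int\tr(B_\theta^*B_\theta\mathcal I)\,d\mu .
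\]
The estimator is any measurable choice of
\begin{equation}\label{est}
\hth\in\mathop{\rm arg\,min}_{\theta\in\Theta_N}L_N(\theta),\qquad
\Theta_N=\{\theta\in\Theta:\ \tau_N(\theta)\le\min\tau_N+1/\ell\}.
\end{equation}
No basis is involved, since $L_N$ can be computed from the Gram matrix of the residuals. The restriction to $\Theta_N$ secures consistency under the weaker hypotheses. Under the stronger ones it is eventually inactive.

\begin{theorem}\label{t1}
Let A1, (H1) and (H2) hold.

\noindent{\rm(i)} Under A2, $\hth\to\theta_0$ almost surely.

\smallskip
Assume (H3) and (H4) in place of A2, and suppose that
\begin{equation}\label{lam}
\lambda\to0,\qquad\lambda^{-1}=O(N^\gamma)\ \text{ for some }\ \gamma<\min\Bigl\{\frac12-\frac1p,\ \frac sd-\frac12\Bigr\}.
\end{equation}
The choice $\lambda=1/\ell$ always qualifies. Then the following hold.

\noindent{\rm(ii)} For every $a\in\R^q$, almost surely,
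\[
\limsup_{n\to\infty}\sqrt{\frac{N}{2\log\log N}}\;a\cdot(\hth-\theta_0)=\sqrt{a\cdot Va}.
\]
{\rm(iii)} $\sqrt N(\hth-\theta_0)$ converges in law to $\mathcal N(0,V)$.

\noindent{\rm(iv)} The sequence $(NJ_\lambda)^{1/2}(\hth-\theta_0)$ is tight, and each of its limit laws is $\mathcal N(0,\Sigma)$ with $\Sigma\le I$. For $x>0$,
\[
\liminf_{n\to\infty} P\bigl(N[L_N(\theta_0)-L_N(\hth)]\le x\bigr)\ge P(\chi^2_q\le x).
\]
If $\cS=\R^q$, then $\Sigma=I$ and this statistic converges in law to $\chi_q^2$.
\end{theorem}

Put $W=(Q+\lambda I)^{-1}$, and define $\zeta_z,Z_N\in\R^q$ by
\[
h\cdot\zeta_z=\ip{W\ep_z}{Y_z[h]},\qquad Z_N=(N_0J_\lambda)^{-1/2}\sum_{z\in D_0}\zeta_z .
\]
The $\zeta_z$ are martingale differences for the lexicographic order. Since $WQW\le W$, their covariance is at most $J_\lambda$. The next lemma identifies their limit when some directions may carry infinite information.

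\begin{lemma}\label{l1}
Assume A1, (H3) and (H4), and let $\lambda\downarrow0$. For $h\in\cS$, $h\cdot\zeta_z$ converges in $L^2$ to a variable $\eta_z[h]$ of variance $J(h,h)$. For $a\in\R^q$ we have $Va\in\cS$, $J(Va,g)=a\cdot g$ for all $g\in\cS$, and $a\cdot J_\lambda^{-1}\zeta_z\to\eta_z[Va]$ in $L^2$.
\end{lemma}

\begin{proof}
Let $Q\phi_k=q_k\phi_k$, with $\{\phi_k\}$ an orthonormal basis. Then
\[
h\cdot\zeta_z=\sum_k(q_k+\lambda)^{-1}\ip{\ep_z}{\phi_k}\ip{Y_z[h]}{\phi_k}
\]
is an orthogonal series. For $h\in\cS$, $Y_z[h]$ is orthogonal to $\ker Q$ and $J(h,h)=\sum_{q_k>0}q_k^{-1}E\ip{Y_0[h]}{\phi_k}^2$. Dominated convergence gives the first claim.

Let $h_\lambda=J_\lambda^{-1}a$ and $h=Va$. For fixed $\nu>0$,
\[
J_\nu(h,h)=\lim_\lambda J_\nu(h_\lambda,h_\lambda)\le\lim_\lambda J_\lambda(h_\lambda,h_\lambda)=a\cdot h .
\]
Thus $h\in\cS$, and
\[
0\le J_\lambda(h_\lambda-h,h_\lambda-h)=a\cdot h_\lambda-2a\cdot h+J_\lambda(h,h)\le a\cdot(h_\lambda-h)\to0 .
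\]
It follows that $(h_\lambda-h)\cdot\zeta_z\to0$ in $L^2$. By the Cauchy--Schwarz inequality, also $a\cdot g-J_\lambda(h,g)=J_\lambda(h_\lambda-h,g)\to0$ for $g\in\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: consistency.} Let $\Omega_\theta=B_\theta^*B_\theta$ and $\tau(\theta)=\int\tr(\Omega_\theta\mathcal F)d\mu$. Let $\Pi$ project on $\varphi_1,\dots,\varphi_K$. Replacing $\Omega_\theta$ by $\Pi\Omega_\theta\Pi$ changes $\tau_N$ by at most
\[
C\Bigl(\frac1N\sum_{z\in D}\|\ka_z\|^2\Bigr)^{1/2}\Bigl(\frac1N\sum_{z\in D}\|(I-\Pi)\ka_z\|^2\Bigr)^{1/2}.
\]
By A2 this converges almost surely to a limit that bounds the corresponding change in $\tau$ and vanishes as $K\to\infty$. The finitely many entries of $\Pi\Omega_\theta\Pi$ are approximated by their Fej\'er means, uniformly in $(\xi,\theta)$. For trigonometric polynomials of fixed degree with bounded coefficients, A2 gives uniform convergence of the integrals. Hence $\sup_\Theta|\tau_N-\tau|\to0$ almost surely, and $\tau$ is continuous.

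By (\ref{B}), $(B_\theta-B_{\theta_0})A$ has mean zero, so
\[
\tau(\theta)=\tr Q+\int\|(B_\theta-B_{\theta_0})AQ^{1/2}\|_2^2\,d\mu .
\]
By (H1), $\theta_0$ is its only minimizer. Thus $\Theta_N$ shrinks to $\theta_0$, which proves (i). This argument works for any windows along which A2 holds.

\smallskip
\emph{Step 2: a global expansion.} We now use Lemma \ref{l2} of the Appendix. In Steps 2--4 all bounds are almost sure, uniform in $\theta$, and valid for large $n$. We write $\widetilde O(x)$ for a quantity that is $O(N^\delta x)$ for every $\delta>0$. Put $t=\theta-\theta_0$ and
\begin{equation}\label{UR}
U_z=\sum_{u\succ0}(B_{u,\theta}-B_{u,\theta_0})\ka_{z-u},\qquad
R(\theta)=\widehat Q(\theta)-\av\,(\ep_z+U_z)\otimes(\ep_z+U_z).
\end{equation}
Then $W^{1/2}(\widehat Q(\theta)+\lambda I)W^{1/2}=I+\Xi_0+\Xi_1+\Xi_2$, with the trace class operators
\begin{align*}
\Xi_0&=W^{1/2}[\widehat Q(\theta_0)-Q]W^{1/2},\\
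\Xi_1&=W^{1/2}[\av(U_z\otimes\ep_z+\ep_z\otimes U_z)+R(\theta)-R(\theta_0)]W^{1/2},\\
\Xi_2&=W^{1/2}[\av\, U_z\otimes U_z]W^{1/2}\ge0 .
\end{align*}
Since $\|W\|\le\lambda^{-1}$, Lemma \ref{l2}(a),(b),(d) and (\ref{lam}) give
\begin{equation}\label{Xi}
\begin{gathered}
\|\Xi_0\|_2=\widetilde O(\lambda^{-1}N^{2/p-1})=O(\lambda N^{-c}),\qquad
\|\Xi_1\|_2=|t|\,\widetilde O(\lambda^{-1}N^{-1/2}),\\
\tr\Xi_1=2t\cdot\av\zeta_z+O(N^{-c})(|t|^2+|t|N^{-1/2}).
\end{gathered}
\end{equation}
The operator $\Xi_2$ may be large, so we expand in $\Xi_1$ only. Let
\[
\Psi=I+\Xi_0+\Xi_2\ge I/2,\quad
\Xi=(I+\Xi_0)^{-1/2}\Xi_2(I+\Xi_0)^{-1/2},\quad\Phi=\log\det(I+\Xi).
\]
The determinant is multiplicative and $\|\Xi_1\|_2\to0$, whence
\[
L_N(\theta)-L_N(\theta_0)=\Phi+\tr(\Psi^{-1}\Xi_1)+O(\|\Xi_1\|_2^2).
\]
The inequality $x^2/(1+x)^2\le\log(1+x)$, $x\ge0$, yields
\[
\|\Psi^{-1}-I\|_2\le2\|\Xi(I+\Xi)^{-1}\|_2+2\|\Xi_0\|_2\le2\Phi^{1/2}+2\|\Xi_0\|_2 .
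\]
Combining this with (\ref{Xi}) and $2\Phi^{1/2}|t|\le\Phi+|t|^2$, we obtain
\begin{equation}\label{glob}
L_N(\theta)-L_N(\theta_0)=\Phi+2t\cdot\av\zeta_z+O(N^{-c})\bigl(\Phi+|t|^2+|t|N^{-1/2}\bigr).
\end{equation}

\emph{Step 3: localization.} Let $\theta^*$ be any minimizer of $L_N$ on all of $\Theta$. Since $W\ge cI$ and $\Theta$ is bounded, Lemma \ref{l2}(c) gives $\Phi\ge\log(1+\tr\Xi)\ge c|t|^2$. Also $\av\zeta_z=\widetilde O((\lambda N)^{-1/2})$, because $Z_N=\widetilde O(1)$. From (\ref{glob}) and $\gamma<1/4$,
\[
|\theta^*-\theta_0|=\widetilde O((\lambda N)^{-1/2})=o(N^{-1/3}).
\]
On the ball $|t|\le N^{-1/3}$, Lemma \ref{l2}(a),(c) and $J_\lambda\ge cI$ give
\[
\tr\Xi_2=\av\ip{WY_z[t]}{Y_z[t]}+O(\lambda^{-1}|t|^3)=(1+O(N^{-c}))J_\lambda(t,t).
\]
This quantity is $O(\lambda^{-1}N^{-2/3})$, so $\Phi=(1+O(N^{-c}))J_\lambda(t,t)$ as well. With $x=(N_0J_\lambda)^{1/2}t$, expansion (\ref{glob}) becomes, on the ball,
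\[
N_0[L_N(\theta)-L_N(\theta_0)]=|x+Z_N|^2-|Z_N|^2+O(N^{-c})(1+|x|^2).
\]
The value $x=-Z_N$ corresponds to a point of the ball. Comparing $\theta^*$ with that point shows first that its $x$ is $\widetilde O(1)$, and then that
\begin{equation}\label{lin}
\begin{gathered}
(N_0J_\lambda)^{1/2}(\theta^*-\theta_0)=-Z_N+O(N^{-c}),\\
N_0[L_N(\theta_0)-L_N(\theta^*)]=|Z_N|^2+O(N^{-c}).
\end{gathered}
\end{equation}

\emph{Step 4: the restriction is inactive.} By Lemma \ref{l2}(b),(d),(e),
\[
\tau_N(\theta)-\tau_N(\theta_0)=(N_0/N)\av\|U_z\|^2+O(\ell^{-2}).
\]
The first term is nonnegative, and it is $O(N^{-2/3})$ at $\theta^*$. Hence $\theta^*\in\Theta_N$. So $\hth$ is itself a minimizer on $\Theta$, and satisfies (\ref{lin}). In particular,
\begin{equation}\label{bah}
\hth-\theta_0=-J_\lambda^{-1}\av\zeta_z+O(N^{-1/2-c})\quad\text{almost surely}.
\end{equation}

\emph{Step 5: limit laws.} Apply Lemma \ref{l3} of the Appendix with $v=-J_\lambda^{-1}a$. By Lemma \ref{l1} the limit variance is $J(Va,Va)=a\cdot Va$, so (\ref{bah}) gives (ii) and (iii). Next apply it with $v=J_\lambda^{-1/2}a$, along any subsequence on which $\mathrm{Cov}(Z_N)\le I$ converges to some $\Sigma$. There $Z_N$ converges in law to $\mathcal N(0,\Sigma)$. If $\cS=\R^q$, both $\mathrm{Cov}(\zeta_0)$ and $J_\lambda$ tend to $J$, so $\Sigma=I$. Now (iv) follows from (\ref{lin}).
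\end{proof}

We turn to optimality. Let $\mathcal L$ be the space of operator functions $g$ with $\|g\|_{\mathcal L}^2=\int\|g\|_2^2\,d\mu<\infty$. The following condition makes the Gaussian model regular in the directions of finite information. It plays no role in Theorem \ref{t1}.

\medskip
\noindent(H5) $Q$ is injective. For $h$ near $0$ in $\cS$, there are points $\theta(h)=\theta_0+h+o(|h|)$ and operator functions $\widetilde B_h$ with $B_{\theta(h)}Q^{1/2}=Q^{1/2}\widetilde B_h$. The $\widetilde B_h^{\pm1}$ are uniformly bounded, and $h\mapsto\widetilde B_h-\widetilde B_0$ is an $\mathcal L$--valued map, differentiable at $0$.

\medskip
When $Q$ commutes with the model, as in Remark \ref{r1}, one has $\widetilde B_h=B_{\theta(h)}$. Let $P_{N,h}$ be the law of the sample for the parameter $\theta_{N,h}=\theta(h/\sqrt N)$ and i.i.d.\ Gaussian innovations with covariance $Q$.

\begin{theorem}\label{t2}
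Assume A1, (H1)--(H5), (\ref{lam}) and Gaussian innovations. For every $h\in\cS$, $\sqrt N(\hth-\theta_{N,h})$ converges in law to $\mathcal N(0,V)$ under $P_{N,h}$. Let $\rho\ge0$ be bounded, continuous and even, with convex sublevel sets. Every sequence of estimators $\theta_N'$, which may depend on $Q$, satisfies
\[
\sup_{H\subset\cS\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\,E_{N,h}\,\rho\bigl(\sqrt N(\theta'_N-\theta_{N,h})\bigr)\ge\int\rho\,d\mathcal N(0,V),
\]
and $\hth$ attains equality.
\end{theorem}

\begin{proof}
Divide the coordinates of $\ka$ and $\ep$ in the eigenbasis of $Q$ by $\sqrt{q_k}$. The innovations become an array $w$ of independent standard normal variables. The field becomes $\widetilde A_hw$, where $\widetilde A_h=\widetilde B_h^{-1}$, and has spectral density $F_h=\widetilde A_h\widetilde A_h^*$. Omit the index $h$ when it is zero.

Let $\dot B[h]$ be the derivative in (H5), and put $\Gamma=\dot B[h]\widetilde A$. Differentiating the identity in (H5) gives $Q^{1/2}\Gamma=(h\cdot\nabla B_{\theta_0})AQ^{1/2}$. Thus the Fourier coefficients of $\Gamma$ are supported in $u\succ0$, and
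\begin{equation}\label{Ga}
\ip{w_z}{(\Gamma w)_z}=\eta_z[h],\qquad\|\Gamma+\Gamma^*\|_{\mathcal L}^2=2\|\Gamma\|_{\mathcal L}^2=2J(h,h).
\end{equation}
The identity $\widetilde A_h-\widetilde A=-\widetilde A_h(\widetilde B_h-\widetilde B)\widetilde A$ and dominated convergence show that $F_h-F=\dot F+o(|h|)$ in $\mathcal L$, where $\dot F=-\widetilde A(\Gamma+\Gamma^*)\widetilde A^*$.

Identify operator functions with convolutions on $\ell^2(\Z^d;\HH)$. Let $\Pi$ be the projection on the sites of $D$, and let $T(g)=\Pi g\Pi$, acting on $\ell^2(D;\HH)$. Write $\simeq$ for equality up to $o(\sqrt N)$ in Hilbert--Schmidt norm. For $g\in\mathcal L$ with coefficients $g_u$, we have $\|g\Pi\|_2^2=N\|g\|^2_{\mathcal L}$ and
\begin{equation}\label{com}
\|g\Pi-\Pi g\|_2^2=\sum_u\|g_u\|_2^2\,|D\,\triangle\,(D+u)|=o(N).
\end{equation}
The operator $T=T(F)$ and its inverse are bounded uniformly in $n$. Fix $h$ and put $\Delta=T^{-1/2}T(F_{h/\sqrt N}-F)T^{-1/2}$. Then $\sqrt N\Delta\simeq T^{-1/2}T(\dot F)T^{-1/2}$, so $\|\Delta\|_2=O(1)$. Approximating $\dot F$ in $\mathcal L$ by bounded functions shows that $\|\Delta\|\to0$.

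Let $\delta_i$ be the eigenvalues of $\Delta$. The operator $O=T^{-1/2}\Pi\widetilde A$ satisfies $OO^*=I$. Under $P_{N,0}$, the coordinates $y_i$ of $Ow$ in the eigenbasis of $\Delta$ are independent and standard normal. Under $P_{N,h}$, the same statistics are independent with variances $1+\delta_i$. The two laws are therefore equivalent, and under $P_{N,0}$
\begin{align*}
\log\frac{dP_{N,h}}{dP_{N,0}}&=\frac12\sum_i\Bigl[\frac{\delta_iy_i^2}{1+\delta_i}-\log(1+\delta_i)\Bigr]\\
&=\frac12\sum_i\delta_i(y_i^2-1)-\frac14\|\Delta\|_2^2+o_P(1).
\end{align*}
The last sum is the centered quadratic form in $w$ with kernel $O^*\Delta O$, and $\|O^*\Delta O\|_2=\|\Delta\|_2$. For $g=F^{-1}\dot FF^{-1}$, (\ref{com}) gives $T\,T(g)\,T\simeq T(\dot F)$, and then
\[
\sqrt N\,O^*\Delta O\simeq\widetilde A^*\Pi g\Pi\widetilde A\simeq\Pi\widetilde A^*g\widetilde A=-\Pi(\Gamma+\Gamma^*)\simeq-\Pi\Gamma-(\Pi\Gamma)^*.
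\]
A centered Gaussian quadratic form with symmetric kernel $K$ has variance $2\|K\|_2^2$. By (\ref{Ga}), it follows that
\[
\log\frac{dP_{N,h}}{dP_{N,0}}=-N^{-1/2}\sum_{z\in D}\eta_z[h]-\frac12J(h,h)+o_P(1).
\]
The first term is linear in $h$. It is asymptotically $\mathcal N(0,J(h,h))$ by Lemmas \ref{l1} and \ref{l3}, since the summands are orthogonal and $N_0\sim N$. The experiment is thus locally asymptotically normal on $\cS$, with information $J$. The lower bound is the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW}, because $V$ is the inverse of $J$ on $\cS$.

Finally, (\ref{bah}) and Lemma \ref{l1} give
\[
\sqrt N\,a\cdot(\hth-\theta_0)=-N^{-1/2}\sum_{z\in D}\eta_z[Va]+o_P(1).
\]
Its asymptotic covariance with the log--likelihood ratio is $J(Va,h)=a\cdot h$. Le Cam's third lemma gives the limit law under $P_{N,h}$, and hence equality in the bound.
\end{proof}

\section{Examples}
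\label{s4}

\noindent\emph{Example 1.} Consider the spatial autoregression of \cite[Example 2]{FTR}. Here $d=2$, and $B_\theta$ is diagonal in a basis $\{\varphi_k\}$, with entries
\[
\beta_{k,\theta}(\xi)=\prod_{j=1}^2(1-\alpha_{k,j}e^{-i\xi_j}),\qquad
\alpha_{k,j}=\frac{\theta_{j,1}}{k+\theta_{j,2}}\,1_{\{k\le M\}} .
\]
The parameter set is $[0.7,1.3]\times[1.3,1.9]\times[1.2,1.8]\times[0.9,1.5]$, with $\theta_0$ in its interior. Thus $0\le\alpha_{k,j}\le18/19$. For $2\le M\le\infty$ and any injective trace class $Q$, conditions (H1), (H2) and (H4) hold, since the $A_u$ decay geometrically and the entries $k=1,2$ determine $\theta$ smoothly. If $Q$ is diagonal in the same basis, then $\cS=\R^4$ and
\[
V^{-1}=J=\sum_{k\le M}\sum_{j=1}^2\frac{\nabla\alpha_{k,j}\,\nabla\alpha_{k,j}^{\top}}{1-\alpha_{k,j}^2}.
\]
In that case (H5) holds too, because the first and second derivatives of $\alpha_{k,j}$ are $O(1/k)$.

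In \cite{FTR} the coordinates of the innovations are independent and standard normal. After the rescaling of Remark \ref{r1}, $\hth$ is therefore efficient, at rate $N^{-1/2}$. The loss of \cite{FTR} is $\sup_k\sigma_{N,k}(\theta)$, where $\sigma_{N,k}(\theta)=\int|\beta_{k,\theta}|^2\mathcal I_k\,d\mu$ and $\mathcal I_k$ is the periodogram of the unscaled $k$th coordinate.

\begin{proposition}\label{p1}
In this model, $\sup_{k\ge1}\sigma_{N,k}\equiv\infty$ almost surely, for every $N$. If $2\le M<\infty$, then for each $\delta>0$ there is $c>0$ such that, for large $n$, the set of minimizers of $\max_{k\le M}\sigma_{N,k}$ has diameter at least $cN^{-1/4}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Fix $z\in D$. Since $|\beta_{k,\theta}|\ge c$, we have $\sigma_{N,k}\ge cN^{-1}X_z(\varphi_k)^2$. The $X_z(\varphi_k)$ are independent normal variables with variances at least one, which proves the first claim.

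The function $\sigma_{N,k}$ is a polynomial in $(\alpha_{k,1},\alpha_{k,2})$. Its coefficients are combinations of empirical covariances, and lie within $O_P(N^{-1/2})$ of those of
\[
\prod_{j=1}^2\Bigl(1+\frac{(\alpha_{k,j}-\alpha^0_{k,j})^2}{1-(\alpha_{k,j}^0)^2}\Bigr),
\]
where $\alpha^0$ denotes the true values. Hence its minimum over $\Theta$ is attained at values $\widehat\alpha_{k,j}=\alpha_{k,j}^0+O_P(N^{-1/2})$, and
\begin{equation}\label{flat}
|\sigma_{N,k}(\theta)-\sigma_{N,k}(\theta_0)|\le C|\theta-\theta_0|^2+O_P(N^{-1/2})|\theta-\theta_0|.
\end{equation}
By Parseval's identity, $N\sigma_{N,k}(\theta_0)$ is a sum of $(n-1)^2$ squared innovations and $O(n)$ squared boundary residuals. The latter residuals form a Gaussian vector with covariance of bounded norm, so their contribution has variance $O(n)$. The centered variables $\sqrt N\sigma_{N,k}(\theta_0)$, $k\le M$, are thus independent and asymptotically $\mathcal N(0,2)$. Whatever their means, there is $c_1>0$ such that, with probability at least $1-\delta/2$, the largest $\sigma_{N,k}(\theta_0)$ exceeds all the others by $c_1N^{-1/2}$. Call its index $k^*$.

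By (\ref{flat}), for small $c$ and outside a further event of vanishing probability, the maximum equals $\sigma_{N,k^*}$ on the ball $|\theta-\theta_0|\le cN^{-1/4}$. The affine plane $\theta_{j,1}=\widehat\alpha_{k^*,j}(k^*+\theta_{j,2})$, $j=1,2$, passes within $O_P(N^{-1/2})$ of $\theta_0$. At each of its points in the ball the maximum equals $\min_\Theta\sigma_{N,k^*}$, so each of them is a global minimizer.
\end{proof}

\noindent\emph{Example 2.} Let $Q\varphi_k=k^{-\omega}\varphi_k$ with $\omega>1$, and let $L\varphi_k=\varphi_{k+1}$. Consider
\[
\ka_z=\theta L\ka_{z-(1,0,\dots,0)}+\ep_z,\qquad|\theta|\le\bar\theta<1,
\]
with $|\theta_0|<\bar\theta$ and i.i.d.\ innovations having four moments. The operator $L$ is neither compact nor normal, and does not commute with $Q$. Conditions (H1)--(H4) hold for every $s$. As the covariance of $\ka_0$ dominates $Q$,
\[
J_\lambda\ge\sum_k\frac{k^{-\omega}}{(k+1)^{-\omega}+\lambda}\ge c\lambda^{-1/\omega}.
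\]
Thus $V=0$. For $\lambda=2^{-\gamma d\ell}$ with $0<\gamma<1/4$, Theorem \ref{t1}(iv) gives $\hth-\theta_0=O_P(N^{-1/2-\gamma/(2\omega)})$, and the estimator does not use $\omega$.

\section{Concluding remarks}
\label{s5}

Under the hypotheses of Theorem \ref{t2}, an unknown infinite--dimensional innovation covariance costs nothing at the scale $N^{-1/2}$. A functional $a\cdot\theta$ has optimal asymptotic variance $a\cdot Va$, which is zero exactly when $a\perp\cS$. For those $a$, Theorem \ref{t1}(iv) gives a faster rate, which we do not claim to be optimal. Efficiency is proved for Gaussian innovations only. Long memory, and estimation from the point pattern without observing the log--intensity, are not treated.

\section*{Appendix. Estimates for the proof of Theorem \ref{t1}}

Assume A1, (H1)--(H4) and (\ref{lam}). By (H4), $Y_z[h]=\sum_{u\succ0}G_u[h]\ep_{z-u}$, with $\sum_u|u|^s\|G_u[h]\|\le C|h|$. We use two inequalities for martingale differences $x_i$. In a Hilbert space, for $1<\nu\le2$ (see \cite{Pis}),
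\begin{equation}\label{m1}
E\Bigl\|\sum x_i\Bigr\|^\nu\le C\sum E\|x_i\|^\nu .
\end{equation}
In $\R^K$, by the $2$--smoothness of the norm with exponent $2+\log K$ (see \cite{Pin}),
\begin{equation}\label{m2}
E\Bigl|\sum x_i\Bigr|_\infty^2\le C\log(2K)\sum E|x_i|_\infty^2 .
\end{equation}

\begin{lemma}\label{l2}
Let $U_z$ and $R$ be as in (\ref{UR}), and let $T=T_\ell$ be deterministic bounded operators. The following hold almost surely, for large $n$, uniformly in $\theta=\theta_0+t\in\Theta$.
\begin{itemize}
\item[\rm(a)] $\|\av\ep_z\otimes\ep_z-Q\|_2=\widetilde O(N^{2/p-1})$, and
\[
\av\ip{TY_z[t]}{Y_z[t]}=E\ip{TY_0[t]}{Y_0[t]}+\|T\|\,|t|^2\,\widetilde O(N^{2/p-1}).
\]
\item[\rm(b)] $Z_N=\widetilde O(1)$. Both $\|\av U_z\otimes\ep_z\|_2$ and $\av\ip{\ep_z}{Y_z[t]}$ are $|t|\,\widetilde O(N^{-1/2})$, and
\[
\av\ip{T\ep_z}{U_z-Y_z[t]}=\|T\|\,|t|^2\,\widetilde O(N^{-1/2}).
\]
\item[\rm(c)] $c|t|^2\le\av\|U_z\|^2\le C|t|^2$ and $\av\|U_z-Y_z[t]\|^2\le C|t|^4$.
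\item[\rm(d)] $\|R(\theta_0)\|_1=\widetilde O(N^{-s/d})$ and $\|R(\theta)-R(\theta_0)\|_1=|t|\,\widetilde O(N^{-s/d})$.
\item[\rm(e)] $\tau_N(\theta)=(N_0/N)\tr\widehat Q(\theta)+O(\ell^{-2})$.
\end{itemize}
\end{lemma}

\begin{proof}
We first pass from moments to almost sure bounds. Let $x_z$ be random elements of a separable Banach space, possibly depending on $\ell$, and let $\nu>1$. Then
\begin{equation}\label{max}
E\Bigl\|\sum_{z\in\Lambda}x_z\Bigr\|^\nu\le K_\ell^\nu|\Lambda|\ \text{ for all finite }\Lambda
\quad\Longrightarrow\quad\sum_{z\in D_0}x_z=\widetilde O(K_\ell N^{1/\nu}).
\end{equation}
Indeed, list the $m=2^{(\ell+1)d}\asymp N$ sites of $D_\ell^+=\{r+1,\dots,r+2^{\ell+1}\}^d$ by increasing largest coordinate. For $2^\ell\le n<2^{\ell+1}$, $D_0$ is an initial segment of the list. It is thus a disjoint union of dyadic intervals, at most one of each length $2^{-j}m$. The largest of the $2^j$ sums at level $j$ has $L^\nu$ norm at most $K_\ell m^{1/\nu}$, and there are $O(\ell)$ levels. Markov's inequality and the Borel--Cantelli lemma, applied over $\ell$, prove (\ref{max}). The same proof applies with $r$ replaced by $0$ or $2r$.

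(a) The first bound follows from (\ref{m1}) and (\ref{max}) with $\nu=p/2$. Let $y_z=\sum_uC_u\ep_{z-u}$ and $y'_z=\sum_uC'_u\ep_{z-u}$ have norm--summable coefficients. For fixed $u,u'$, the centered variables $\ip{TC_u\ep_{z-u}}{C'_{u'}\ep_{z-u'}}$ are martingale differences in $z$. Applying (\ref{m1}) and summing over $u,u'$ gives
\begin{equation}\label{quad}
E\Bigl|\sum_{z\in\Lambda}\bigl(\ip{Ty_z}{y_z'}-E\ip{Ty_0}{y_0'}\bigr)\Bigr|^{p/2}\le C\|T\|^{p/2}|\Lambda|.
\end{equation}
Use this and (\ref{max}) for the $q^2$ entries of the quadratic form in $t$.

(b) The bounds on $Z_N$ and $\av\ip{\ep_z}{Y_z[t]}$ follow from orthogonality and (\ref{max}) with $\nu=2$. Next,
\[
\|\av U_z\otimes\ep_z\|_2\le C|t|\sum_{u\succ0}b_u\|\av\ka_{z-u}\otimes\ep_z\|_2 .
\]
For each $u$ the summands are orthogonal in $z$, so (\ref{max}) applies in the $b$--weighted $\ell^1$ space of Hilbert--Schmidt operators.

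Now let $x_z(\theta)$ be a second partial derivative of $\ip{T\ep_z}{U_z}$. These are martingale differences. Their supremum and Lipschitz constant on $\Theta$ are at most $C\|T\|\,\|\ep_z\|\sum_{u\succ0}b_u\|\ka_{z-u}\|$, which has $L^2$ norm at most $C\|T\|$ by independence. Chain along nets of mesh $2^{-j}$ with $O(2^{jq})$ points, applying (\ref{m2}) to the links at each level. This bounds the $L^2$ norm of $\sup_\theta|\sum_\Lambda x_z(\theta)|$ by $C\|T\|\,|\Lambda|^{1/2}\sum_j2^{-j}\sqrt{j+1}$. Then (\ref{max}) in $C(\Theta)$ and Taylor's formula give the last bound.

(c) Let $\varrho_z=\sum_{u\succeq0}b_u\|\ka_{z-u}\|$. Then $\varrho_z^2\le C\sum_u(b*b)_u\|\ep_{z-u}\|^2$. The average of the right side converges, as in (a), so eventually $\av\varrho_z^2\le C$. Taylor's formula gives the two upper bounds. For the lower bound write $U_z=|t|\,\overline U_z(t,t/|t|)$, where
\[
\overline U_z(t,h)=\int_0^1\sum_{u\succ0}(h\cdot\nabla B_{u,\theta_0+xt})\ka_{z-u}\,dx .
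\]
On the compact set $\{(t,h):\theta_0+t\in\Theta,\ |h|=1,\ t=|t|h\}$, the continuous function $E\|\overline U_0\|^2$ is positive, by (H1) if $t\ne0$ and by (H4) if $t=0$. By (\ref{quad}) and (\ref{max}), $\av\|\overline U_z\|^2$ converges to it on a countable dense subset. The convergence is uniform, because $\overline U_z$ and its Lipschitz constant are bounded by $C\varrho_z$.

(d) For $z\in D_0$, the difference $e_z(\theta)-\ep_z-U_z$ and its gradient are bounded by $C\varrho'_z$, where $\varrho_z'=\sum_{|u|>r}b_u\|\ka_{z-u}\|$. Hence $R$ and its gradient have trace norm at most $Cm^{-1}\sum_{z\in D_\ell^+}\varrho_z\varrho_z'$. This variable depends on $n$ only through $\ell$, and has mean $O(r^{-s})$. Markov's inequality and the Borel--Cantelli lemma give (d).

(e) By Parseval's identity, $\tau_N(\theta)=N^{-1}\sum_{z\in\Z^d}\|e_z(\theta)\|^2$. Moreover $\|e_z(\theta)\|^2\le C\sum_{y\in D,\,y\preceq z}b_{z-y}\|\ka_y\|^2$. With $D_1=\{2r+1,\dots,n-2r\}^d$, this yields
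\[
\sum_{z\notin D_0}\|e_z(\theta)\|^2\le C\sum_{y\in D\setminus D_1}\|\ka_y\|^2+Cr^{-s}\sum_{y\in D}\|\ka_y\|^2 .
\]
By (\ref{quad}) and (\ref{max}), applied on $D$ and $D_1$, the right side is $O(N\ell^{-2})$.
\end{proof}

For the last lemma, let $S$ be a finite sum of real martingale differences $x_i$, and let $\langle S\rangle$ be the sum of their conditional variances. We use the martingale central limit theorem and the Burkholder--Rosenthal inequality $E|S|^p\le C(E\langle S\rangle^{p/2}+\sum E|x_i|^p)$, both in \cite{HH}. Freedman's inequality \cite{Fr}, after truncation from above, states that for $x,y,v>0$,
\[
P(S>x)\le e^{-x^2/(2v+2xy)}+P(\max x_i>y)+P(\langle S\rangle>v).
\]
Finally, by Heyde and Brown \cite{HB}, if $ES^2=1$ and $2<p\le4$, the Kolmogorov distance from the law of $S$ to $\mathcal N(0,1)$ is at most
\[
C\Bigl(\sum E|x_i|^p+E|\langle S\rangle-1|^{p/2}\Bigr)^{1/(p+1)}.
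\]

\begin{lemma}\label{l3}
Let $v=v_\ell$ be a bounded sequence in $\R^q$. Put $S(\Lambda)=\sum_{z\in\Lambda}v\cdot\zeta_z$ and $\sigma_\ell^2=E(v\cdot\zeta_0)^2$. Along any subsequence on which $\sigma_\ell\to\sigma<\infty$, $N^{-1/2}S(D_0)$ converges in law to $\mathcal N(0,\sigma^2)$. If the whole sequence $\sigma_\ell$ tends to $\sigma$, then almost surely
\[
\limsup_{n\to\infty}\frac{S(D_0)}{\sqrt{2N\log\log N}}=\sigma .
\]
\end{lemma}

\begin{proof}
Since $\ep_z$ and $Y_z[v]$ are independent, $E|v\cdot\zeta_z|^p\le C\lambda^{-p}$. The conditional variance is $\ip{WQWY_z[v]}{Y_z[v]}$, and $\|WQW\|\le\lambda^{-1}$. By (\ref{quad}) and (\ref{lam}), with $m=2^{(\ell+1)d}$ as before,
\begin{equation}\label{lya}
\sum_{z\in\Lambda}E|v\cdot\zeta_z|^p+E\bigl|\langle S(\Lambda)\rangle-\sigma_\ell^2|\Lambda|\bigr|^{p/2}\le C\lambda^{-p}|\Lambda|\le Cm^{p/2-1-c}|\Lambda| .
\end{equation}
This gives Lyapunov's condition and the convergence of the conditional variance, and so the central limit theorem.

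Suppose now that $\sigma_\ell\to\sigma$. For $|\Lambda|\le m$ and $0<x\le\ell$, we deduce from (\ref{lya}) that
\begin{align}
E|S(\Lambda)/\sqrt m|^p&\le C(|\Lambda|/m)^{p/2}+Cm^{-c}|\Lambda|/m,\label{ros}\\
P(|S(\Lambda)|>x\sqrt m)&\le2\exp\Bigl(-\frac{x^2}{2\sigma_\ell^2|\Lambda|/m+m^{-c}}\Bigr)+Cm^{-c}.\label{fre}
\end{align}
For (\ref{fre}), use Freedman's inequality with truncation level $m^{1/2-c'}$ and variance bound $\sigma_\ell^2|\Lambda|+m^{1-c'}$, where $c'$ is small. Put $\psi=\sqrt{2\log\ell}\sim\sqrt{2\log\log N}$.

\emph{Upper bound.} Use the listing of $D_\ell^+$ from the proof of Lemma \ref{l2}. Let $\pi_{\ell,j}$ be the probability that $|S(\Lambda)|>j^{-2}\psi\sqrt m$ for some dyadic interval $\Lambda$ of length $2^{-j}m$. For large $\ell$, (\ref{fre}) and (\ref{ros}) give, respectively,
\begin{align*}
\pi_{\ell,j}&\le C2^j\bigl(\ell^{-c2^j/j^4}+m^{-c}\bigr),&&1\le j\le\sqrt\ell,\\
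\pi_{\ell,j}&\le Cj^{2p}\bigl(2^{-j(p/2-1)}+m^{-c}\bigr),&&\sqrt\ell<j\le\log_2m .
\end{align*}
Thus $\sum_\ell\sum_{j>j_0}\pi_{\ell,j}<\infty$ for every large fixed $j_0$. Fix also $\delta>0$. By (\ref{fre}) and the Borel--Cantelli lemma, eventually $|S(\Lambda)|\le(\sigma+\delta)\psi|\Lambda|^{1/2}$ for the $2^{j_0}$ initial segments whose lengths are multiples of $2^{-j_0}m$. Each $D_0$ consists of one such segment and at most one dyadic interval from each level $j>j_0$. Hence
\[
\limsup_{n\to\infty}\frac{|S(D_0)|}{\psi\sqrt N}\le\sigma+\delta+\frac C{j_0}.
\]
Let $\delta\to0$ and $j_0\to\infty$. This also settles the case $\sigma=0$.

\emph{Lower bound.} Let $\sigma>0$, fix a small $\delta>0$, and take $n=2^\ell$. The cube $\Lambda_\ell=\Z^d\cap(\delta n,(1-\delta)n]^d$ lies in $D_0$ for large $\ell$. By (\ref{fre}), eventually $|S(D_0\setminus\Lambda_\ell)|\le C\psi\sqrt{\delta m}$, with $C$ independent of $\delta$. Write
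\[
S(\Lambda_\ell)=\sum_{z\in\Lambda_\ell}\sum_{u\succ0}\ip{W\ep_z}{G_u[v]\ep_{z-u}},
\]
and let $S_\ell'$ retain only the terms with $z-u\in\Lambda_\ell$. The terms are orthogonal. Their variances sum over $u$ to $\sigma_\ell^2$, and each is at most $C\lambda^{-1}\|G_u[v]\|^2$. Splitting at $|u|=\sqrt n$ gives
\[
E|S(\Lambda_\ell)-S_\ell'|^2\le Cm(n^{-1/2}+\lambda^{-1}n^{-s})\le Cm^{1-c}.
\]
So $P(|S(\Lambda_\ell)-S'_\ell|>\sqrt m)\le Cm^{-c}$, which is summable in $\ell$. By (\ref{lya}) and the Heyde--Brown bound, $S(\Lambda_\ell)/(\sigma_\ell|\Lambda_\ell|^{1/2})$ is within $Cm^{-c}$ of $\mathcal N(0,1)$ in Kolmogorov distance. Therefore, for large $\ell$,
\[
P\bigl(S_\ell'>(\sigma-\delta)\psi|\Lambda_\ell|^{1/2}\bigr)\ge1/\ell .
\]
Restrict $\ell$ to the multiples of an integer $K$ with $2^{-K}<\delta$. The cubes $\Lambda_\ell$ are then disjoint, so these events are independent, and infinitely many of them occur. Letting $\delta\to0$ completes the proof.
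\end{proof}

\end{document}
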